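# Dictionary-free Online Tracking with Optimal Data Length for Nonlinear Systems with Koopman Bilinear Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online tracking with target predictions when the dynamics are unknown and couple the state and input nonlinearly. The system has a Koopman bilinear embedding of dimension $n$ with $m$ known input features, but its lifting functions are unknown. We prove a fundamental lemma for this class. One trajectory of length $\mathcal O(mn^3)$ yields, by linear algebra, an exact representation of all future trajectories, without resets, controllability, observability or stability. The cubic length is optimal, whereas the optimal length for known lifting functions is $\Theta(mn^2)$. For invertible dynamics, such as the two-wheeled robot, $\mathcal O(mn^2)$ steps suffice without lifting functions. Under bounded costs and a steering condition, learning contributes $\mathcal O(mn^3)$ to the dynamic regret of the resulting controller, which is optimal up to a logarithm. We also prove a polynomial regret bound for approximate embeddings.

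## 1. Introduction

We consider an agent that steers an unknown nonlinear system along a moving target, of which it sees only the next $W$ values. Koopman methods lift the state with a dictionary of functions in which the dynamics become simple. Their main practical weakness is that the dictionary must be chosen.

Shang et al. (2024) showed that this choice can be skipped when the lifted dynamics are linear. Hankel matrices of raw data then represent the nonlinear system exactly, as in the fundamental lemma of Willems et al. (2005). Pai et al. (2026) built a predictive tracker on this representation and bounded its dynamic regret. However, a linear embedding confines every nonlinearity to an autonomous subsystem (Shang et al., 2026; see also Heeg and Worthmann, 2026). The two-wheeled robot in the experiments of Pai et al. already lies outside this class.

The usual remedy is a bilinear embedding, in which the lifted transition matrix depends on the input. The Hankel argument then breaks down, because a response of length $L$ involves $nm^L$ products of the lifted state and the input features. We ask whether the dictionary can still be skipped, and at what cost.

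**Our contributions.** We answer both questions in terms of a *test number* $q\le n$. It counts the random input sequences needed to read off the lifted state linearly, and it equals one for invertible dynamics.

- An experiment of length $\mathcal O(mqn^2)$ gives an exact dictionary-free representation in polynomial time (Theorem 4.1).
- This length is optimal for every $q$ (Theorem 5.1). The shortest experiment therefore has length $\Theta(mn^3)$ without a dictionary and $\Theta(mn^2)$ with one.
- Almost every input of length $\mathcal O(mn^3)$ is informative for all systems in the class simultaneously (Theorem 5.2).
- Learning costs $\mathcal O(mqn^2)$ dynamic regret, and every policy pays $\Omega(mqn^2/\log n)$ on some system (Theorem 5.3).
- A polynomial guarantee survives a bounded mismatch in the embedding (Theorem 5.4).

**Related works.** Three lines of research are closest.

(i) **Data-driven Koopman control.** The bilinear methods of Xiong et al. (2025) and Strässer et al. (2026) work with lifted data. The dictionary-free lemma of Shang et al. (2024) covers linear embeddings and leaves state–input coupling open.

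(ii) **Bilinear identification.** Specially structured inputs have long been used to identify bilinear models under rank or genericity conditions (Sontag et al., 2009; Juang and Lee, 2012; Vicario et al., 2014). Sattar et al. (2025) treat noisy, stable, partially observed systems, with a sample size exponential in the history length. Generic inputs are known to determine the final state of polynomial systems (Sontag, 1979), and the shortest experiment is known for linear systems (Camlibel et al., 2024). We are not aware of matching upper and lower bounds in the bilinear case.

(iii) **Learning without resets.** We borrow homing sequences from Rivest and Schapire (1993), test outcomes as state coordinates from Beimel et al. (2000) and Littman et al. (2001), and exploration triggered by an unfamiliar regressor from Li et al. (2008). Here these ideas are combined into an assumption-free procedure for the embedding class, with a provably optimal cost.

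Section 2 states the problem. Section 3 makes the lifted state measurable, and Section 4 derives the representation and controller. Section 5 gives guarantees and lower bounds, Section 6 treats the robot, and Section 7 concludes. Longer proofs are in the appendix.

**Notation.** We write $[k]=\{1,\dots,k\}$, use $\operatorname{col}$ for vertical stacking and $\dagger$ for the pseudoinverse, and let $\|\cdot\|$ be the Euclidean or induced norm. A *word* is a finite input sequence $w=(w_1,\dots,w_k)$ of length $|w|=k$. The word $hw$ is $h$ followed by $w$.

## 2. Problem Setup

The system is $z_{t+1}=f(z_t,u_t)$, with $f:\mathcal Z\times\mathcal U\to\mathcal Z$ unknown. Here $\mathcal Z\subseteq\mathbb R^{n_z}$, and $\mathcal U\subseteq\mathbb R^{n_u}$ is closed with nonempty interior. At each time $t\in[T]$:

- the agent sees $z_t$ and the targets $r_{t:t+W-1}$, all of norm at most one;
- it applies $u_t$ and pays $\ell(z_t,u_t;r_t)=\|z_t-r_t\|_{Q_z}^2+\|u_t\|_R^2$, where $Q_z\succeq0$ and $R\succ0$;
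- an adversary chooses $r_{t+W}$.

There is no offline data, and the state cannot be reset.

**Dynamic regret.** Let $J_T$ be the total cost of a policy $\pi$. Let $J_T^*$ be the infimum of the total cost over all input sequences, for the same initial state and targets. We set $\mathrm{Reg}_T(\pi)=J_T-J_T^*$.

**Koopman-bilinear dynamics.** Fix a known real-analytic map $\phi:\mathbb R^{n_u}\to\mathbb R^m$ with linearly independent components. An *embedding* of dimension $n$ consists of $\psi:\mathcal Z\to\mathbb R^n$ and matrices $A_1,\dots,A_m,C$ such that
$$\psi(f(z,u))=A(u)\psi(z),\qquad A(u):=\sum_{k=1}^m\phi_k(u)A_k,\qquad z=C\psi(z).$$
The choice $\phi(u)=\operatorname{col}(1,u)$ gives the usual bilinear model. It includes linear embeddings after a constant coordinate is appended. We keep the name bilinear for general $\phi$.

**Assumption 2.1.** The system has an embedding of dimension at most $n$. The agent knows $n$, but not $\psi$, $A_k$ or $C$.

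No regularity of $\psi$ is required.

**Example 2.1.** The two-wheeled robot with sampling time $\Delta$ is
$$z_x^+=z_x+\Delta u_v\cos z_\delta,\qquad z_y^+=z_y+\Delta u_v\sin z_\delta,\qquad z_\delta^+=z_\delta+\Delta u_\omega .$$
It has the embedding $\psi=(z_x,z_y,z_\delta,\cos z_\delta,\sin z_\delta,1)$ with $\phi=(1,u_v,u_\omega,\cos\Delta u_\omega,\sin\Delta u_\omega)$. $\square$

## 3. From Hidden to Measurable via Random Probing

We first show that the responses to a few fixed words can replace the unknown dictionary.

### 3.1 Homing and testing

Let $f_w(z)$ be the state reached from $z$ under $w$, and put $A(w)=A(w_k)\cdots A(w_1)$. The *response* to $w$ is
$$Y(z,w):=\operatorname{col}\big(z,f_{w_{1:1}}(z),\dots,f_w(z)\big)=\Gamma(w)\psi(z),$$
where $\Gamma(w):=\operatorname{col}\big(C,CA(w_{1:1}),\dots,CA(w)\big)$.

A *random word* has independent entries, uniform on a fixed ball in $\mathcal U$. We repeatedly use two standard facts.

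- **(G)** An analytic function that is nonzero at one word is almost surely nonzero at a random word of the same length.
- **(S)** For any $x\in\mathbb R^n$, the vectors $A(w)x$ with $|w|\le n-1$ span all vectors $A(w)x$. Indeed, the spans over $|w|\le k$ grow strictly until they become invariant.

**Definition 3.1.** An embedding of dimension at most $n$ is *$q$-testable* if independent random words $v^1,\dots,v^q$ of length $n$ almost surely satisfy $\bigcap_j\ker\Gamma(v^j)=\{0\}$. We write $\mathcal K(n,q)$ for the systems that have such an embedding.

**Lemma 3.1.** *Under Assumption 2.1:*

*(i) $f\in\mathcal K(n,n)$.*

*(ii) If $f(\cdot,u)$ maps $\mathcal Z$ onto $\mathcal Z$ for some $u\in\mathcal U$, then $f\in\mathcal K(n,1)$.*

*(iii) For a $q$-testable embedding, a random word $h$ of length $n$ almost surely satisfies $\ker\Gamma(h)\subseteq\ker A(h)$.*

The proof is in Appendix A. Thus $q=n$ is always valid, and $q=1$ is valid for any sampled complete flow in the class. Part (iii) says that $h$ is a *homing word*: its response determines the final lifted state linearly.

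### 3.2 Equivalence in test coordinates

Let $f\in\mathcal K(n,q)$, and fix words $h,v^1,\dots,v^q$ with the above properties. Define
$$\xi(z):=\operatorname{col}\big(Y(z,v^1),\dots,Y(z,v^q)\big)=\Gamma\psi(z),\qquad \Gamma:=\operatorname{col}\big(\Gamma(v^1),\dots,\Gamma(v^q)\big).$$
The matrix $\Gamma$ is injective, and the first $n_z$ entries of $\xi(z)$ are $z$. We use two kinds of *regressor*:

- $b(z,u):=\operatorname{col}(\phi(u)\otimes\xi(z),\,0)$, whose *successor* is $f(z,u)$;
- $b_h(z):=\operatorname{col}(0,\,Y(z,h))$, whose successor is $f_h(z)$.

**Lemma 3.2.** *All regressors lie in one subspace of dimension at most $(m+1)n$. There is a matrix $M=\operatorname{col}(M_1,\dots,M_q)$ such that $M_jb=Y(z^+,v^j)$ for every regressor $b$ with successor $z^+$.*

*Proof.* Every regressor is a fixed linear image of $\phi(u)\otimes\psi(z)$ or of $\psi(z)$, which gives the dimension bound. Take
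$$M=\Big[\ \Gamma\,[A_1\ \cdots\ A_m]\,(I_m\otimes\Gamma^\dagger)\quad\ \Gamma A(h)\Gamma(h)^\dagger\ \Big].$$
We have $\Gamma^\dagger\Gamma=I$, and Lemma 3.1(iii) gives $A(h)\Gamma(h)^\dagger\Gamma(h)=A(h)$. Hence $Mb=\xi(z^+)$ for both kinds of regressor. $\blacksquare$

A test moves the state, possibly irreversibly, so only one block of $\xi(z)$ can be measured at each visit. The next section overcomes this by keeping a separate library for each test.

## 4. Predictive Tracking for Koopman-bilinear Systems

### 4.1 Construction of data libraries

Library $j$ consists of a matrix $P_j$ of regressors and a matrix $F_j$ of the corresponding responses to $v^j$. A regressor $b$ is *covered* if $b\in\bigcap_j\operatorname{range}P_j$. To *decode* a covered $b$, solve $P_jg_j=b$ for every $j$ and return $\operatorname{col}(F_1g_1,\dots,F_qg_q)$.

> **Algorithm 1 (Probing).** Draw random words $h,v^1,\dots,v^q$ of length $n$, and start with empty libraries. Repeat the following round.
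>
> 1. Apply $h$, record the response $y$, and set $b=\operatorname{col}(0,y)$.
> 2. Draw a fresh random word $w$ of length $n$. For $i=1,\dots,n$, and as long as $b$ is covered: decode $b$ into $\xi$, apply $w_i$, and set $b=\operatorname{col}(\phi(w_i)\otimes\xi,0)$.
> 3. If $b$ is covered, decode it and stop. Otherwise choose $j$ with $b\notin\operatorname{range}P_j$, apply $v^j$, append $b$ to $P_j$, and append the response to $F_j$.

**Theorem 4.1 (Dictionary-free fundamental lemma).** *Let $f\in\mathcal K(n,q)$, with any initial state. Almost surely, Algorithm 1 stops within*
$$N:=3(m+1)qn^2+2n$$
*steps, uses polynomially many arithmetic operations, and returns $\xi(\bar z)$ for its final state $\bar z$.*

*Moreover, let $z$ be reachable from $\bar z$ and let $k\ge1$. Then $(u_{1:k},z_{1:k+1})$, with $u_i\in\mathcal U$, is a trajectory from $z$ if and only if there are vectors $g_{j,i}$ and $\xi_i=\operatorname{col}(\xi_i^1,\dots,\xi_i^q)$ such that $\xi_1=\xi(z)$, each $z_i$ consists of the first $n_z$ entries of $\xi_i$, and*
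$$\begin{bmatrix}P_j\\ F_j\end{bmatrix}g_{j,i}=\operatorname{col}\big(\phi(u_i)\otimes\xi_i,\ 0,\ \xi_{i+1}^j\big),\qquad j\in[q],\ i\in[k].\tag{1}$$

*Proof.* **Correctness.** Throughout the algorithm, $F_j=M_jP_j$, and in steps 2 and 3 the vector $b$ is a regressor whose successor is the current state. Both claims follow by induction from Lemma 3.2. In particular, decoding is exact, since $F_jg_j=M_jP_jg_j=M_jb$.

**Length.** Each round except the last increases the rank of some $P_j$. Each rank is at most $(m+1)n$, so there are at most $(m+1)qn$ such rounds. They take at most $3n$ steps each, and the last round takes $2n$. The only computations are linear solves of polynomial size.

**Completeness.** Condition on the history just before $w$ is drawn in some round, and let $z'$ be the current state. Suppose that $b(z,u)$ is uncovered for some $u\in\mathcal U$ and some $z$ reachable from $z'$. Since $b(z,u)$ is linear in $\psi(z)$, fact (S) lets us take $z=f_{w'}(z')$ with $|w'|\le n-1$. By (G), the regressor $b(f_{w_{1:i-1}}(z'),w_i)$ is almost surely uncovered for $i=|w'|+1$. The algorithm then does not stop in this round.

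Hence, almost surely, at termination $b(z,u)$ is covered for every $u$ and every $z$ reachable from $\bar z$. If $\xi_i=\xi(z_i)$, then (1) is solvable at step $i$, and every solution has $\xi_{i+1}=\xi(f(z_i,u_i))$. Induction on $i$ proves the equivalence. $\blacksquare$

Unlike a rank condition on the unknown lifted states, the stopping rule can be checked from data. The restriction to states reachable from $\bar z$ reflects that, without controllability, a part of the state space may never be revisited.

### 4.2 Data-driven predictive control

After Algorithm 1 stops, the agent updates $\xi(z_t)$ through (1) and solves
$$\min\ \sum_{i=1}^{W}\ell(z_{i|t},u_{i|t};r_{t+i-1})\quad\text{s.t. (1) holds for }(u_{i|t},z_{i|t}),\quad \xi_1=\xi(z_t),\quad u_{i|t}\in\mathcal U.\tag{DDPC}$$

**Corollary 4.1.** *Almost surely, for every $t>N$ and every $W$, (DDPC) has the same feasible and optimal trajectories as nonlinear MPC with the true $f$. This remains true if both are given the same additional constraints or terminal cost.*

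Every guarantee for MPC with a known model therefore applies from time $N+1$ onward. As with nonlinear MPC, the optimization is generally nonconvex.

## 5. Performance Guarantees and Fundamental Limits

In the lower bounds, $\mathcal U=\{u\ge0:\sum_iu_i\le1\}$, $\phi(u)=\operatorname{col}(1,u)$ and $1\le q\le n$. We also require $n\ge2$ and $n\ge c_0m\log n$. The constants $c_0,c>0$ are absolute.

### 5.1 Optimal data length

An experiment *succeeds* if it returns a predictor that is exact for every continuation of its input.

**Theorem 5.1 (Shortest experiment).** *For every adaptive, randomized experiment of length at most $c\,mqn^2$, there is a system in $\mathcal K(n,q)$ on which it succeeds with probability zero. For $q=1$, this holds even if $\psi$ is known.*

The construction in Appendix B combines a slow clock with a hidden table. The table has order $mqn$ entries, but the clock releases only one linear measurement of it every $\Theta(n)$ steps. Their dimensions add, while their effects on the data length multiply.

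If $\psi$ is known, Algorithm 1 can use $\xi=\psi$ and omit $h$ and the tests. The same proof then gives at most $mn+1$ rounds of $n$ steps. Together with Lemma 3.1(i), this determines the following worst-case lengths.

| Prior knowledge | Shortest experiment |
|---|---|
| The dictionary $\psi$ | $\Theta(mn^2)$ |
| Membership in $\mathcal K(n,q)$ | $\Theta(mqn^2)$ |
| Only the dimension bound $n$ | $\Theta(mn^3)$ |

In Willems' lemma, a single input works for a whole class of systems. The same is true here, at the optimal length.

**Theorem 5.2 (Universal inputs).** *Let $N_0=2n(2mn^2+4n+1)$. Almost every $\mathbf u\in\mathcal U^{N_0}$ has the following property. If two initialized systems with embeddings of dimension at most $n$ have the same response to $\mathbf u$, then they have the same response to every continuation of $\mathbf u$.*

The proof is in Appendix C. It gives no efficient way to recover the predictor, which is what the repeated words of Algorithm 1 provide.

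### 5.2 Dynamic regret bounds

Regret guarantees require that the agent can recover from its past inputs. Let $\mathcal Z_t$ be the set of states reachable from $z_1$ at time $t$.

**Assumption 5.1.** The stage cost is at most $\ell_{\max}$ along all trajectories. There is $\tau\ge1$ such that, for all $t$, every state in $\mathcal Z_{t+\tau}$ can be reached in $\tau$ steps from every state in $\mathcal Z_t$.

Autonomous uncontrollable components are allowed. Let $\pi^{\rm DDPC}$ run Algorithm 1, and then solve (DDPC) every $W$ steps and apply the whole plan. The last plan is truncated at $T$.

**Theorem 5.3 (Dynamic regret).**

*(i) If $f\in\mathcal K(n,q)$ satisfies Assumption 5.1, then almost surely, for all targets,*
$$\mathrm{Reg}_T(\pi^{\rm DDPC})\le\ell_{\max}\Big(\tau\lceil T/W\rceil+3(m+1)qn^2+2n\Big).$$

*(ii) There are weights $Q_z,R$ and a constant target with the following property. For every $W$, every $T\ge mqn^2$ and every randomized policy $\pi$, some $f\in\mathcal K(n,q)$ satisfies Assumption 5.1 with $\ell_{\max}=5$ and $\tau\le n$, and*
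$$\Pr\big[\mathrm{Reg}_T(\pi)\ge c\,mqn^2/\log n\big]\ge\tfrac12 .$$

*Proof of (i).* Probing costs at most $\ell_{\max}N$. Fix any comparator trajectory from $z_1$. In each block, one feasible plan joins the comparator after $\tau$ steps and then follows it. By Corollary 4.1 the chosen plan is no worse, so the block costs at most $\tau\ell_{\max}$ more than the comparator. This also holds trivially for blocks shorter than $\tau$. Sum over blocks. $\blacksquare$

Part (ii) is proved in Appendix B. The first term in (i) is the bound that the same planner has when $f$ is known; for block planning in nonconvex problems, see Lin et al. (2019). The remaining terms are the cost of learning. Taking $W=T$ and $q=n$ shows that this cost is $mn^3$, up to a logarithmic factor.

### 5.3 Approximate embeddings

With model mismatch, decoded states are inexact, and reusing them as regressors can compound the error exponentially. A modified algorithm avoids this.

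**Assumption 5.2.** The set $\mathcal U$ is compact. There are $\psi,A_k,C$ of dimension at most $n$ with $z=C\psi(z)$, $\|C\|\le1$ and $\|\psi(z)\|\le1$, and a known word $h$ of length $n$, such that for all $z,u,w$,
$$\|\psi(f(z,u))-A(u)\psi(z)\|\le\varepsilon,\qquad\|A(w)\|\le\kappa,\qquad\sigma_{\min}(\Gamma(h))\ge\sigma .$$
The constants $0<\varepsilon,\sigma\le1\le\kappa$ are known.

**Theorem 5.4.** *Under Assumptions 5.1 and 5.2, the dictionary-free policy of Appendix D satisfies*
$$\mathrm{Reg}_T=\mathcal O\Big(\tau\lceil T/W\rceil+\Lambda\big(1+n\kappa^5\sigma^{-2}\varepsilon T\big)\Big),\qquad\Lambda:=mn^6W^2\log^2(2n\kappa/\varepsilon).$$
*The hidden constant depends only on $\ell_{\max}$ and $\|Q_z\|$.*

No excitation constant appears in this bound. We make no claim that its exponents are optimal.

## 6. Case Study: Two-wheeled Robots

Pai et al. (2026) handled Example 2.1 heuristically, with four local libraries built from 6000 samples. Given the five input features, the results above apply exactly, with $n=6$ and $m=5$. Since $f(\cdot,0)$ is the identity, we may take $q=1$.

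**Corollary 6.1.** *For the robot with $\mathcal U=\mathbb R^2$, Algorithm 1 almost surely gives an exact global representation within 660 steps. If $Q_z\succ0$, a dictionary-free policy has regret $\mathcal O(1+T/W)$.*

*Proof.* The robot can reach any state in three steps by turning, driving and turning. The cost of doing so is bounded on bounded sets. Theorem 4.1 therefore gives the first claim.

After probing, steer to the origin, which adds a bounded cost. Then run $\pi^{\rm DDPC}$ with the constraint that each block ends at the origin. Let $\Omega=\{z:\|z\|_{Q_z}\le2\|Q_z\|^{1/2}\}$. Whenever a comparator is outside $\Omega$, resting at the origin costs no more than the comparator pays.

Within a block, consider the times at least three steps from both ends at which the comparator is in $\Omega$. If there are none, rest throughout. Otherwise, join the comparator at the first such time, follow it until the last, and return to the origin, resting at all other times. This plan can cost more than the comparator on at most twelve steps, each of bounded cost. Summing over blocks proves the claim. $\blacksquare$

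## 7. Conclusion

Exact predictive control needs no lifting functions for any system with a Koopman bilinear embedding and known input features. In the worst case, dropping the dictionary raises the shortest experiment from $\Theta(mn^2)$ to $\Theta(mn^3)$, and the regret due to learning is of the latter order up to a logarithm.

Several questions remain open. Our hard instances are noninvertible and have $n_z$ of order $n$, so the optimal length for invertible systems or for small $n_z$ may be lower. The logarithmic gap in Theorem 5.3 and the sharp dependence on mismatch are also unresolved.

## Appendix A. Proof of Lemma 3.1

Let $\mathcal N=\{x:CA(w)x=0\text{ for all }w\}$. This subspace is invariant and lies in $\ker C$. Restricting an embedding to $\operatorname{span}\psi(\mathcal Z)$ and taking the quotient by $\mathcal N$ gives a *reduced* embedding, in which $\psi(\mathcal Z)$ spans the lifted space and $\mathcal N=\{0\}$. Every $q$-testable embedding also has $\mathcal N=\{0\}$.

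**Part (i).** Use a reduced embedding and condition on the earlier tests. Suppose their joint kernel contains $x\ne0$. By (S), $CA(w)x\ne0$ for some $|w|\le n-1$. By (G), the next test almost surely removes $x$ from the kernel. After $n$ tests the kernel is trivial.

**Part (iii).** We use only $\mathcal N=\{0\}$. Let $\rho_k$ be the largest rank of $\Gamma(w)$ over $|w|=k$. By (G), a random word attains it almost surely. The sequence $\rho_k$ is nondecreasing and at most $n$, so $\rho_k=\rho_{k+1}$ for some $k\le n$.

Take an infinite random word $w$. Almost surely, for every $s\ge0$, the rows of $CA(w_{s+1:s+k+1})$ lie in the row space of $\Gamma(w_{s+1:s+k})$. Multiply on the right by $A(w_{1:s})$. This shows that the rows of $CA(w_{1:s+k+1})$ are combinations of the rows of $CA(w_{1:i})$ with $i\le s+k$. By induction, all of them lie in the row space of $\Gamma(h)$, where $h=w_{1:n}$.

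By Fubini's theorem, for almost every $h$ and every $x\in\ker\Gamma(h)$, we have $CA(w')A(h)x=0$ for almost every random word $w'$ of each length. By (G) this holds for all $w'$. Hence $A(h)x\in\mathcal N=\{0\}$.

**Part (ii).** In a reduced embedding, $A(u)\psi(\mathcal Z)=\psi(\mathcal Z)$ for the given $u$, so $A(u)$ is invertible. By (G), $A(h)$ is almost surely invertible. The preceding argument then gives $\ker\Gamma(h)=\{0\}$. $\blacksquare$

## Appendix B. Proofs of the Lower Bounds

### B.1 A family of hard systems

Let $p=\lfloor n/8\rfloor$. Let $d,d'$ be the largest integers with $2^d\le p$ and $2^{d'}\le\min\{q,p\}$. Put $L=d+d'+1$ and $D=m2^{d+d'}$. For large $c_0$,
$$p\ge n/9,\qquad L\le p/2,\qquad n_uL\le n/4,\qquad mqn/324\le D\le n^3 .$$
For $u\in\mathcal U$, the vectors $s(u)=\operatorname{col}(1-u_1,u_1)$ and $\bar s(u)=\operatorname{col}(1-\sum_iu_i,\,u)$ are probability vectors.

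Given $\theta\in\mathbb R^D$, arrange its entries in a $2^{d'}\times2^dm$ matrix $\Theta$. The lifted state has the following components.

- A clock $\chi\in\mathbb R^p$, which is shifted cyclically.
- A register of the last $L$ inputs, whose first cell is updated to $(\sum_i\chi_i)u$.
- Vectors $\alpha_i\in\mathbb R^{2^i}$ for $i\in[d]$, with $\alpha_1^+=\chi_1s(u)$ and $\alpha_{i+1}^+=\alpha_i\otimes s(u)$.
- Vectors $\beta_j\in\mathbb R^{2^{d'-j}}$ for $0\le j\le d'$, with $\beta_0^+=\Theta(\alpha_d\otimes\bar s(u))$ and $\beta_{j+1}^+=(s(u)^{\mathsf T}\otimes I)\beta_j$.
- Scalars $\gamma_1,\dots,\gamma_{p-L}$, with $\gamma_1:=\beta_{d'}$ and $\gamma_{i+1}^+=\gamma_i$.

Initially $\chi=e_1$, and everything else is zero. Each update is linear in the state and affine in $u$. The dimension is at most $6p+n_uL\le n$.

Let $z$ consist of all components except $\beta_0,\dots,\beta_{d'-1}$. On the reachable set, the omitted components are functions of the clock and the register. So $z$ is the state of a system $f_\theta$, and the full vector is an embedding of it. For $q=1$ nothing is omitted, and $\psi(z)=z$.

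**The embedding is $q$-testable.** A vector in the joint kernel of the tests lies in $\ker C$, so only its omitted components can be nonzero. After $d'-j$ steps of a test $v$, the coordinate $\gamma_1$ equals $\langle\beta_j,s(v_1)\otimes\cdots\otimes s(v_{d'-j})\rangle$. These product vectors span $\mathbb R^{2^{d'-j}}$, so by (G) each new one almost surely leaves any given proper subspace. Hence $2^{d'}\le q$ tests force every $\beta_j$ to vanish.

**Each cycle reveals one number.** Divide time into cycles of $p$ steps. If a cycle starts with the inputs $a_1,\dots,a_L$, define the probability vector
$$\mu=s(a_1)\otimes\cdots\otimes s(a_d)\otimes\bar s(a_{d+1})\otimes s(a_{d+2})\otimes\cdots\otimes s(a_L)\in\mathbb R^D .$$
With the entries of $\theta$ ordered accordingly, $\sum_i\gamma_i$ is zero during the first $L$ steps of the cycle and equals $\langle\theta,\mu\rangle$ during the other $p-L$. The observations depend on $\theta$ only through these numbers. Vertices of $\mathcal U$ realize every unit vector $\mu=e_i$.

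### B.2 Proof of Theorem 5.1

Draw $\theta$ from the standard Gaussian distribution. An experiment of length at most $p(D-1)$ makes at most $D-1$ adaptive linear measurements of $\theta$. Given its observations and internal randomness, $\theta$ is a nondegenerate Gaussian on an affine subspace of positive dimension.

An exact predictor determines $\theta$, because later cycles can display each entry. So the experiment succeeds with probability zero, and by Fubini's theorem the same holds for almost every fixed $\theta$. Finally, $p(D-1)\ge mqn^2/6000$. $\blacksquare$

### B.3 Proof of Theorem 5.3(ii)

Choose $Q_z$, $R$ and a constant unit target so that the stage cost is $(\sum_i\gamma_i-1)^2+\|u\|^2/100$. The cost of a cycle then depends only on the inputs of that cycle. If $\|\theta\|_\infty\le1.1$, the stage cost is at most 5. The state is determined by the time and the last $p$ inputs, so Assumption 5.1 holds with $\tau=p$.

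We adapt the adaptive-sensing argument of Arias-Castro et al. (2013). Let $G$ be standard Gaussian in $\mathbb R^D$, let $I$ be uniform on $[D]$, and put
$$\theta=e_I+\delta G,\qquad\delta^2=\frac1{200\ln(40D)},\qquad k=\lfloor D\delta^2/4\rfloor .$$
A union bound gives $\Pr[\|\delta G\|_\infty>0.1]\le1/20$. For large $c_0$ we have $k\ge D\delta^2/8$. Also $pk\le mqn^2\le T$.

Fix the internal randomness of the policy, and let $\mu_1,\dots,\mu_k$ be its vectors in the first $k$ cycles. Let $\mathbb P_i$ be the law of the observations when $I=i$, and let $\mathbb P_0$ be their law when $\theta=\delta G$.

Apply Gram–Schmidt to $\mu_1,\dots,\mu_k$ to obtain orthogonal vectors $\nu_j$, each of unit length or zero. The new information in cycle $j$ is $\langle\nu_j,\theta\rangle$. Given the past, and if $\nu_j\ne0$, its law is $\mathcal N(\nu_j(i),\delta^2)$ under $\mathbb P_i$ and $\mathcal N(0,\delta^2)$ under $\mathbb P_0$. The chain rule gives
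$$\frac1D\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac1{2D\delta^2}\sum_{j=1}^k\mathbb E_0\|\nu_j\|^2\le\frac18 .$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Let $E_i$ be the event that $\mu_j(i)>1/2$ for some $j\le k$. At most $k$ of these events occur together, so $\Pr[E_I]\le k/D+1/4\le0.3$. With probability at least $0.65$, therefore, $E_I$ fails and $\|\delta G\|_\infty\le0.1$. Hence there is a fixed pair $(I,G)$ with $\|\delta G\|_\infty\le0.1$ for which $E_I$ fails with probability at least $1/2$ over the policy's randomness.

When $E_I$ fails, $\langle\theta,\mu_j\rangle\le0.6$, so each of the first $k$ cycles costs at least $L+0.16(p-L)$. A comparator that selects $\mu=e_I$ and otherwise applies zero pays at most
$$L+0.01(p-L)+0.01L\le L+0.02(p-L)$$
per cycle. It can copy the policy after cycle $k$. The regret is thus at least $0.07pk\ge c\,mqn^2/\log n$. $\blacksquare$

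## Appendix C. Proof of Theorem 5.2

The proof is a dimension count in the spirit of Sontag (2002). Pad both embeddings with zeros to dimension $n$. One coordinate of the difference between the two states after a word $w$ has the form
$$\Delta_\theta(w)=c^{\mathsf T}A(w)x-c'^{\mathsf T}A'(w)x' .$$
The parameter $\theta=(A_k,A_k',c,c',x,x')$ lies in $\mathbb R^{d}$, where $d=2mn^2+4n$. Call $(\theta,\mathbf u)$ *bad* if $\Delta_\theta$ vanishes on every prefix of $\mathbf u$ but not on some continuation of $\mathbf u$. It suffices to show that the bad pairs project onto a null set of inputs.

Split $\mathbf u$ into $d+1$ blocks of length $2n$. Let $G_j(\theta,\mathbf u)$ be the sum of $\Delta_\theta^2$ over the prefixes of lengths $2n(j-1),\dots,2nj$. This function is analytic and does not depend on blocks after the $j$th.

Fix a bad pair. There $G_j=0$. However, $G_j$ is not identically zero as a function of block $j$ alone. Indeed, the prefix before that block has a continuation on which $\Delta_\theta\ne0$, and by (S) it has one of length at most $2n-1$.

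So some partial derivative of $G_j$ in the variables of block $j$ is nonzero at the pair. Take one of least order, and remove one differentiation from it. This gives a derivative $g_j$ of $G_j$ that vanishes at the pair and has a nonzero gradient in block $j$.

The Jacobian of $g=(g_1,\dots,g_{d+1})$ with respect to $\mathbf u$ is block triangular, with nonzero rows on the diagonal. It therefore has rank $d+1$. The bad pair thus lies on the manifold $\{g=0,\ \operatorname{rank}Dg=d+1\}$, whose dimension is
$$d+N_0n_u-(d+1)=N_0n_u-1 .$$
There are countably many choices of $g$, and each such manifold projects onto a null subset of $\mathbb R^{N_0n_u}$. $\blacksquare$

## Appendix D. Proof of Theorem 5.4

The policy stores only measured responses, and it predicts through a feasibility problem with bounded coefficients. Golowich et al. (2025) use a related feasibility problem in a query model that permits restarts.

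### D.1 Auxiliary bounds

Call $x_1,\dots,x_k$ *$\varepsilon$-independent* if no $x_i$ is within $\varepsilon$ of a combination $\sum_{j<i}g_jx_j$ with $\|g\|_\infty\le1$. Let $K$ be the largest integer with $2^K\le(1+K\kappa/\varepsilon)^{n^2}$. Then $K=\mathcal O(n^2\log(2n\kappa/\varepsilon))$.

**Lemma D.1.** *In a normed space of dimension at most $n^2$, an $\varepsilon$-independent sequence with norms at most $\kappa$ has at most $K$ terms.*

*Proof.* Let $B$ be the unit ball, and put $S_i=\varepsilon B+\sum_{j\le i}[-x_j,x_j]$. The set $S_{i-1}$ is convex and symmetric and does not contain $x_i$. Its chords parallel to $x_i$ are therefore shorter than $2\|x_i\|$. Passing to $S_i$ lengthens each of them by $2\|x_i\|$, so the volume at least doubles. Since $S_k\subseteq(\varepsilon+k\kappa)B$, the claim follows. $\blacksquare$

Put $H=nW$, $\Gamma=\Gamma(h)$ and $y(z)=Y(z,h)$. Let $\omega=\kappa\sqrt{n+1}$, so that $\|\Gamma\|\le\omega$. Define
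$$\eta_0=\omega\kappa(2n+H+1)\varepsilon,\qquad\eta_1=(K+2)\eta_0,\qquad\eta_2=3\omega\kappa\eta_1/\sigma,$$
$$\eta_3=(m+2)K\eta_2,\qquad\eta_4=4\kappa H\eta_3/\sigma .$$
Telescoping gives $\|\psi(f_w(z))-A(w)\psi(z)\|\le\kappa|w|\varepsilon$. Consequently, for $|w|\le H+1$,
$$\|y(z)-\Gamma\psi(z)\|\le\eta_0,\qquad\|y(f_{hw}(z))-\Gamma A(hw)\psi(z)\|\le\eta_0 .\tag{2}$$

Choose $\bar u_1,\dots,\bar u_m\in\mathcal U$ maximizing $|\det[\phi(\bar u_1)\cdots\phi(\bar u_m)]|$. By Cramer's rule, $A(u)=\sum_k\lambda_k(u)A(\bar u_k)$ with known coefficients $|\lambda_k(u)|\le1$.

### D.2 The policy

The policy maintains a set $\mathcal P$ of words, which initially contains only the empty word. It keeps a library $(P_w,F_w)$ for each $w$ in
$$\mathcal W=\mathcal P\cup\{p\bar u_k:p\in\mathcal P,\ k\in[m]\}.$$
Each round starts in some state $z$, applies $h$, and records $y=y(z)$. It then proceeds as follows.

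1. For each $w\in\mathcal W$, seek $g$ with $\|g\|_\infty\le1$ and $\|P_wg-y\|\le\eta_1$, and set $X_w=F_wg$. If this fails for some $w$, apply $w$ and end the round. In that case append $y$ to $P_w$, and append the next round's response to $F_w$ as soon as it is recorded.

2. Let $X$ have the columns $X_p$, and let $X^k$ have the columns $X_{p\bar u_k}$, for $p\in\mathcal P$. A *certificate* for a word $w$ is a sequence $g_0,\dots,g_{|w|}$ in which $g_0$ selects the empty word and
$$\|g_i\|_1\le K,\qquad\Big\|Xg_i-\sum_k\lambda_k(w_i)X^kg_{i-1}\Big\|\le\eta_3\qquad(i\ge1).\tag{3}$$
If some word of length $H$ has no certificate, add all its prefixes to $\mathcal P$ and return to step 1.

3. Track for $n$ blocks of $W$ steps. A certificate predicts that the state after $i$ inputs is $\hat z_i$, the projection of the first $n_z$ entries of $Xg_i$ onto the unit ball. In each block, minimize the predicted cost of that block over the next $W$ inputs and over certificates for the whole word applied since $h$.

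The searches over words in steps 2 and 3 are nonconvex. The theorem bounds regret, and makes no claim about their running time.

### D.3 Analysis

**Each library has at most $K$ columns.** Suppose inductively that the columns of $P_w$ come from states $z_i$ whose lifts are $\varepsilon$-independent. If $\psi(z)$ is within $\varepsilon$ of $\sum_ig_i\psi(z_i)$ with $\|g\|_\infty\le1$, then (2) gives
$$\|P_wg-y\|\le\omega\varepsilon+(K+1)\eta_0\le\eta_1 .$$
A column is therefore appended only if it preserves $\varepsilon$-independence, and Lemma D.1 applies.

**The vectors $X_w$ are accurate.** Put $x=A(h)\psi(z)$. By (2), any $g$ accepted in step 1 satisfies $\|\sum_ig_i\psi(z_i)-\psi(z)\|\le2\eta_1/\sigma$. Hence
$$\|X_w-\Gamma A(w)x\|\le K\eta_0+2\omega\kappa\eta_1/\sigma\le\eta_2 .$$
For vectors with $\|g_i\|_1\le K$, write $\hat x_i=\sum_pg_i(p)A(p)x$. The residual in (3) then differs from $\Gamma(\hat x_i-A(w_i)\hat x_{i-1})$ by at most $(m+1)K\eta_2$.

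**The set $\mathcal P$ is enlarged at most $K$ times.** For the analysis, maintain a list of words $p\in\mathcal P$ whose matrices $A(p)$ are $\varepsilon$-independent in operator norm. The list is initially empty, and it has at most $K$ terms by Lemma D.1.

Suppose that every $A(w_{1:i})$ is within $\varepsilon$ of a combination of the listed matrices with coefficients in $[-1,1]$. Use these coefficients as $g_i$. Then $\|\hat x_i-A(w_{1:i})x\|\le\kappa\varepsilon$, and the residual in (3) is at most
$$2\omega\kappa^2\varepsilon+(m+1)K\eta_2\le\eta_3 .$$
So $w$ has a certificate. A word without one must therefore have a prefix that extends the list. This proves the claim, and gives $|\mathcal P|\le KH+1$.

**Every certificate is accurate.** From (3) we obtain $\|\hat x_i-A(w_i)\hat x_{i-1}\|\le2\eta_3/\sigma$. Since $\hat x_0=x$, telescoping gives
$$\|\hat x_i-A(w_{1:i})x\|\le2\kappa H\eta_3/\sigma .$$
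The first $n_z$ entries of $Xg_i$ are within $K\eta_2$ of $C\hat x_i$. The true state lies in the unit ball and is within $\eta_0$ of $CA(w_{1:i})x$. Hence $\hat z_i$ has error at most $\eta_4$.

**Regret.** The regret has three sources.

- At most $(m+1)(KH+1)K$ rounds end in step 1, and each takes at most $n+H+1$ steps. They cost $\mathcal O(\ell_{\max}mK^2H^2)$.
- At most $T/H+1$ rounds reach step 3. Applying $h$ in these rounds costs at most $\ell_{\max}(T/W+n)$.
- In step 3 every plan has a certificate, and every predicted stage cost is within $4\|Q_z\|\eta_4$ of the true one. As in Theorem 5.3(i), each block exceeds the comparator by at most $\tau\ell_{\max}$, plus $8\|Q_z\|\eta_4$ per step.

Finally, $mK^2H^2=\mathcal O(\Lambda)$ and $\eta_4=\mathcal O(\Lambda n\kappa^5\sigma^{-2}\varepsilon)$. Adding the three contributions proves the theorem. $\blacksquare$
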